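\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\one}{{\mathbf 1}}

\title[Indels and deep divergences]{Insertions, deletions and the sequence length needed to resolve a deep divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A rapid radiation in the distant past can be modelled by a four-taxon tree whose terminal edges are $p$ times as long as its interior edge. Fischer and Steel showed that resolving this tree takes order $p^2$ sites under the two-state symmetric model, but only order $p$ characters if there is no homoplasy. Insertions and deletions (indels) are often regarded as almost free of homoplasy, and we ask which growth rate they give. We use the stationary, reversible long indel model, with two-state symmetric substitutions and deletion rates that are non-increasing in the length of the deletion. For every such model and every interior branch length, the mean sequence length must be at least of order $p^{3/2}/\log^4p$, even if the true alignment is supplied. For single-letter or geometrically distributed indels, with a positive substitution rate, the requirement is $p^2$ up to logarithmic factors. For indel lengths that follow a power law with exponent $\alpha>1$ (cut off at the mean sequence length when $\alpha\le 2$), it is $p^{\beta}$ up to logarithmic factors, where $\beta=\max\{2-\frac1\alpha,\frac{2\alpha-1}{2\alpha-2},\frac1{\alpha-1}\}$. The value $3/2$ is attained at $\alpha=2$. The upper bounds are for a suitably chosen branch length, and need no alignment.
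\end{abstract}

\maketitle

\section{Introduction}

When several lineages separate in quick succession and then evolve for a long time, few changes record the order in which they separated, and later changes can imitate those few. Fischer and Steel \cite{fs} measured this difficulty on a four-taxon tree with an interior edge of length $x$ and four terminal edges of length $px$. Under the two-state symmetric model they proved that order $p^2$ sites are needed whatever the value of $x$, and that this many suffice for a good choice of $x$. Under the random cluster model \cite{ms}, in which each change produces a new state, they found that order $p$ characters suffice. They suggested that rare genomic events might behave in this more favourable way, and they named misalignment as a further obstacle in practice.

Insertions and deletions (indels) are the obvious test of both remarks. They are widely used as markers of low homoplasy \cite{rh}, and in the true alignment every inserted letter starts a column that has never been seen before. They are also the reason why sequences have to be aligned at all. Do indels bring the required sequence length down from $p^2$ to $p$? And how much of any gain is lost if the alignment is unknown?

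Earlier work does not appear to address these questions. The analysis in \cite{fs} was extended to other patterns of branch lengths by Martyn and Steel \cite{mas}, and the optimal rate of evolution was studied by Steel and Leuenberger \cite{sl}, in both cases for independent sites. For single-letter indels, Daskalakis and Roch \cite{dr} and Ganesh and Zhang \cite{gz} gave sequence lengths that suffice for reconstructing large trees from unaligned data; their concern is the dependence on the number of taxa. Fan, Legried and Roch \cite{flr} proved an impossibility result for data consisting only of the lengths of the sequences.

In this paper we answer both questions for the reversible long indel model of Mikl\'os, Lunter and Holmes \cite{mlh}, which contains the TKF91 model \cite{tkf} and allows indels to overlap. We assume that substitutions follow the two-state symmetric model, and that the rate $\mu_\ell$ at which a segment of $\ell$ letters is deleted is non-increasing in $\ell$.

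Indels never achieve order $p$. Even with the true alignment, and with all the rates chosen to suit the tree, the mean sequence length must be at least of order $p^{3/2}/\log^4p$. If $\mu_\ell$ decays exponentially, the exponent remains $2$. Observed indel lengths are closer to a power law \cite{bcg,car}, and for $\mu_\ell=\ell^{-\alpha}$ (cut off at the mean sequence length if $\alpha\le2$) we show that the requirement is $p^{\beta(\alpha)}$ up to logarithmic factors, where
\begin{equation}\label{beta}
\beta(\alpha)=\begin{cases}
1/(\alpha-1), & 1<\alpha\le 3/2;\\
(2\alpha-1)/(2\alpha-2), & 3/2\le\alpha\le2;\\
2-1/\alpha, & \alpha\ge2.
\end{cases}
\end{equation}
Since $\beta(2)=3/2$, the exponent in the general bound cannot be improved. In both families the lower bound allows the true alignment and the upper bound does without it, so the alignment is worth at most a power of $\log p$.

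The source of homoplasy is easy to describe: an indel on the interior edge can be imitated by two deletions of the same segment on terminal edges. The difficulty is that the data no longer consist of independent sites, and that a long segment keeps evolving while it waits to be deleted. Our lower bound handles this by a martingale argument that runs along the sequence. The upper bounds come from searching the four sequences for shared words.

\section{Preliminaries}

We consider the three trees $12|34$, $13|24$ and $14|23$. Each has an interior edge $uv$ of length $x$ and terminal edges of length $L=px$, where $p\ge2$. Lengths are measured in time, so changing $x$ amounts to multiplying all the rates below by a common factor.

The model is specified by a substitution rate $s\ge0$, a mean sequence length $k\ge1$, and deletion rates $\mu_1\ge\mu_2\ge\cdots\ge0$ with $\mu_1>0$. Put
$$\gamma=\frac{k}{k+1},\qquad m=\sum_\ell\mu_\ell,\qquad M=\sum_\ell\ell\mu_\ell .$$
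We assume throughout that $M<\infty$. A sequence is a finite string of letters from $\{0,1\}$, which we picture as flanked on both sides by infinitely many dummy positions. It changes in three ways.
\begin{itemize}
\item Each letter changes state at rate $s$.
\item Each run of $\ell$ consecutive positions is hit at rate $\mu_\ell$, and the letters in it are then deleted. So a segment of $\ell$ letters is deleted at rate $\mu_\ell$ if it contains neither end of the sequence, at rate $\mu'_\ell=\sum_{j\ge\ell}\mu_j$ if it contains one end, and at rate $\sum_{j\geq\ell}\mu'_j$ if it is the whole sequence.
\item At each place, $\ell$ independent uniform letters are inserted at $\gamma^\ell$ times the rate of the deletion that would remove them again.
\end{itemize}
By detailed balance the process is reversible. At stationarity the length equals $n$ with probability $(1-\gamma)\gamma^n$, so it has mean $k$, and the letters are independent and uniform. We run the stationary process on the tree, which by reversibility may be rooted at $u$. Every letter is deleted at rate exactly $M$. The total rate of indels is at most $2nm+3M$ in a sequence of length $n\ge1$, and at most $kM$ in the empty sequence.

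Two families of rates will be of special interest. We speak of {\em short indels} if the $\mu_\ell$ are fixed and decay at least exponentially; this covers geometric lengths and the TKF91 model (where $\mu_\ell=0$ for $\ell\ge2$). The {\em power law} with exponent $\alpha>1$ has $\mu_\ell=\ell^{-\alpha}$, except that when $\alpha\le2$ we set $\mu_\ell=0$ for $\ell>k$ in order to keep $M$ finite. Thus $M$ is of order $1$, $\log k$ or $k^{2-\alpha}$ for large $k$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$.

Two letters are {\em homologous} if they are copies of the same letter, possibly altered by substitutions. The {\em true alignment} consists of the four leaf sequences together with the partition of their letters into homology classes, or {\em columns}. Its {\em skeleton} is what remains when the states of the letters are erased. Given the skeleton, the columns are independent. Each is distributed as a site pattern of the two-state symmetric model on the tree, restricted to the leaves at which the column is present.

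Fix $\epsilon\in(0,\frac12)$. Let $k_\epsilon(p)$ be the infimum of those $k$ for which there is an $x>0$ and a method that identifies each of the three trees from the four unaligned sequences with probability at least $1-\epsilon$. The method may use the values of all the numerical parameters. Define $k^{\rm al}_\epsilon(p)$ in the same way for methods that are given the true alignment. Clearly $k^{\rm al}_\epsilon(p)\le k_\epsilon(p)$.

We write $\TV$ for total variation distance, and $d_H^2(P,Q)=\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$ for squared Hellinger distance. Recall that $\TV^2\le d_H^2\le2\TV$, and that $d_H^2$ is subadditive over independent components. The site pattern distributions of the two-state symmetric model on any two of our trees satisfy
\begin{equation}\label{site}
d_H^2\le\min\Big\{\frac1{2p^2},\,2sx\Big\}.
\end{equation}
The first bound is established in the proof of Theorem 3.1 of \cite{fs}. The second holds because the two patterns can be coupled to agree unless there is a substitution on the interior edge.

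\section{Lower bounds}

Our bound is expressed through the quantity
$$N=\min\Big\{1,\frac{ps}{M}\Big\}+\sum_{\ell\ge1}\min\Big\{1,\frac{p\mu_\ell}{M}\Big\}.$$
Roughly, $N$ counts the different kinds of event that begin at a given site during $p$ lifetimes of a letter.

\begin{theorem}\label{lower}
Suppose sequences evolve under the long indel model of Section 2, with any $s\geq 0$, $k\geq1$ and non-increasing $(\mu_\ell)$, on a tree with any $x>0$ and $p\ge2$. If some method identifies each of the three trees from the true alignment with probability at least $1-\epsilon$, where $\epsilon<\frac12$, then
\begin{equation}\label{main}
\frac{kN}{p^2}+\frac1p\ \ge\ \frac{c\,(1-2\epsilon)^2}{\log^4(kp)},
\end{equation}
where $c>0$ is an absolute constant. In particular,
$$k\ge c_\epsilon\,\frac{p^{3/2}}{\log^4p},$$
where $c_\epsilon>0$ depends only on $\epsilon$.
\end{theorem}

The form of $N$ has a simple heuristic explanation. Per site, an indel of length $\ell$ on the interior edge has probability about $x\mu_\ell$, and its imitation by two deletions has probability about $(px\mu_\ell)^2$. Such events should therefore contribute about $\min\{x\mu_\ell,p^{-2}\}$ to the squared Hellinger distance. Moreover $px$ cannot usefully be much larger than $1/M$.

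The proof needs five lemmas. In this section $C$ denotes an absolute constant, which may change from line to line. Let $\Lambda=2\log(kp)>1$. The main case is $LM\le\Lambda$. Since $\mu_\ell\le M$ gives $m\le MN$, in that case we have
\begin{equation}\label{small}
xM\le\frac\Lambda p,\qquad xm\le\frac{\Lambda N}p,\qquad x^2Mm\le\frac{\Lambda^2N}{p^2}.
\end{equation}

We first replace the interior edge by a process that has no insertions. Given $n$, an {\em interval} is a set of integers $e=[a,b]$ with $1\le a\le n$ and $b\ge a$, and we write $\mu_e=\mu_{|e|}$. A {\em Poisson family of intensity $t$} contains each interval $e$ a Poisson number of times, with mean $t\mu_e$, independently for different $e$. To {\em remove} a family from $[1,n]$ is to remove the union of its intervals.

\begin{lemma}\label{interior}
Let $n$ have the stationary length distribution. Obtain $A_u$ and $A_v$ by removing from $[1,n]$ two independent Poisson families $D_u$ and $D_v$ of intensity $x$. Regard $A_u$ and $A_v$ as sequences, in which equal integers are homologous. Then the skeleton of this pair is within total variation distance $8xM+6kx^2Mm$ of the skeleton of the pair of sequences at $u$ and $v$.
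\end{lemma}

\begin{proof}
Call $(n,D_u,D_v)$ {\em regular} if its intervals lie in $[2,n-1]$ and no two of them (counted with multiplicity) overlap or are adjacent. The probability of an irregular triple is at most
$$2x(m+M)+\tfrac12(2x)^2k\sum_{\ell,j}(\ell+j+1)\mu_\ell\mu_j\le4xM+6kx^2Mm .$$
Different regular triples have different skeletons. A given regular triple with $n\ge1$ has probability
$$(1-\gamma)\gamma^ne^{-2xnm}\prod_{e\in D_u\cup D_v}x\mu_e .$$
The long indel process produces the same skeleton if it starts at $u$ with length $|A_u|$, inserts the intervals of $D_u$ and deletes those of $D_v$ in any order, and makes no other indel. The length stays between $1$ and $n$, so this has probability at least
$$(1-\gamma)\gamma^{|A_u|}\,e^{-x(2nm+3M)}\prod_{e\in D_u}x\gamma^{|e|}\mu_e\prod_{e\in D_v}x\mu_e ,$$
which is $e^{-3xM}$ times the previous expression. Finally, the triple with $n=0$ has probability $1-\gamma$, and the probability of its skeleton under the long indel process falls short of this by at most $(1-\gamma)xkM\le xM$. Adding these shortfalls gives the result.
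\end{proof}

Next we study one terminal edge, started from a set $A\subseteq[1,n]$, and ignore substitutions. Give every letter two independent Poisson clocks for each $\ell$. The first has rate $\mu_\ell$ and hits the run of $\ell$ positions beginning at that letter. The second has rate $\gamma^\ell\mu_\ell$ and inserts $\ell$ letters immediately to its left. New letters receive new clocks. The {\em clan} of $j\in[1,n]$ consists of $j$ and all letters that arise from it by repeated insertion. Let $\omega_j$ denote all the clocks of this clan, together with an independent variable $\xi_j$ that is uniform on $[0,1]$.

Two further clans account for the ends. The clocks $\omega_0$ govern runs that begin in the left flank, the remaining insertions at the left end, and insertions into the empty sequence. The clocks $\omega_{n+1}$ govern insertions at the right end of a non-empty sequence. Both also include the clocks of the letters that descend from these insertions. The $\omega_j$ are independent, and the clans always occupy consecutive stretches, in their natural order.

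The {\em output} $Y$ is the sequence at time $L$, in which surviving members of $A$ keep their labels and all other letters are blank. Let $Y^e$ be the output obtained from $A\setminus e$ with the same clocks.

As long as a letter $j\in A$ survives, it is the last letter of its clan, and no deletion has crossed from it to a later clan. The part of the sequence up to $j$, and hence the time at which $j$ is deleted, is therefore determined by $\omega_0,\dots,\omega_j$. (This is the observation behind the `chop zones' of \cite{mlh}.) Put $\tau=\min\{L,1/(12M)\}$. Call $e=[a,b]$ {\em admissible} for $A$ if $[a-1,b]\subseteq A$ and $\mu_e>0$. For such an interval let $T_e$ be the smaller of $\tau$ and the time at which $a-1$ is deleted. It is a function of $\omega_0,\dots,\omega_{a-1}$.

Now let $\ell=|e|$, and run the clans of $a,\dots,b$ on their own. Let $t$ be the first time at which a clock of the letter $a$ itself rings. Set $S_e=t$ if the following conditions hold, and $S_e=\infty$ otherwise:
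\begin{itemize}
\item[(i)] the letter $b$ has survived until $t$;
\item[(ii)] the ring is a deletion whose length $j$ is the current number of letters from $a$ to $b$ inclusive;
\item[(iii)] $j\le\ell$ and $\xi_a\le\mu_\ell/\mu_j$.
\end{itemize}
Thus $S_e$ is a function of $\omega_a,\dots,\omega_b$, and at time $S_e$ a single deletion removes exactly these clans. Let $\rho_\ell(t)=\PP(S_e<t)$.

\begin{lemma}\label{excise}
For $t\le1/(12M)$ we have $\frac1{15}t\mu_\ell\le\rho_\ell(t)\le t\mu_\ell$.
\end{lemma}

\begin{proof}
Let $q(t')$ be the probability that, with the clocks of the letter $a$ switched off, $b$ survives until $t'$ and there are then at most $\ell$ letters from $a$ to $b$. In such a state, a ring satisfying (ii) and (iii) occurs at rate $\mu_j\cdot\mu_\ell/\mu_j=\mu_\ell$; here we use that $\mu_j\ge\mu_\ell$. Hence
\begin{equation}\label{rho}
\rho_\ell(t)=\mu_\ell\int_0^te^{-\kappa t'}q(t')\,dt',
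\end{equation}
where $\kappa\le2M$ is the total rate of the clocks of $a$. The upper bound follows. Since $e^{-1/6}/12>1/15$, for the lower bound it is enough to show that $\int_0^tq\ge t/12$. This is clear if $\ell=1$.

Otherwise, let $z$ be the number of letters after $a$, up to and including $b$. It starts at $z_0=\ell-1$ and increases by $j$ at rate $z\gamma^j\mu_j$. Deletions of length $j$ begin at these letters at rate $z\mu_j$. Such a deletion removes $b$ with probability $\min\{j,z\}/z$, and otherwise lowers $z$ by $j$.

Let $W_r$ be the random walk from $z_0$ that jumps by $+j$ at rate $\gamma^j\mu_j$ and by $-j$ at rate $\mu_j$. Declare a jump from $z$ to $z-j$ {\em fatal} with probability $\min\{j,z\}/z$. Up to the first fatal jump, $z$ is the walk $W$ under the time change $dt'=dr/W_r$.

Put $r_0=tz_0/2$. Let $E$ be the event that, during $[0,r_0]$, there is no fatal jump and $|W_r-z_0|\le z_0/2$. The absolute sizes of the jumps in this period have a sum with mean at most $2Mr_0$, so $W$ leaves the stated range with probability at most $2Mt$. Within that range, fatal jumps occur at rate at most $2M/z_0$. Hence $\PP(E^c)\le3Mt\le\frac14$. Also $\PP(W_r\le z_0)\ge\frac12$, because $W_r-z_0$ is a symmetric variable minus a non-negative one. On $E$, the period $[0,r_0]$ takes real time at most $t$, and $dt'\ge2\,dr/(3z_0)$. Therefore
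$$\int_0^tq(t')\,dt'\ge\frac2{3z_0}\int_0^{r_0}\PP(W_r\le z_0,\,E)\,dr\ge\frac2{3z_0}\cdot\frac{r_0}4=\frac t{12}.\qedhere$$
\end{proof}

We can now express the effect of removing $e$ at time zero by a weight on the unperturbed process, in the spirit of Bismut's integration by parts for jump processes \cite{bis}. For an admissible interval $e$ of length $\ell$, define
$$G_e=\{T_e\ge\tau/p\},\qquad\phi_e=\one_{G_e}\,\frac{\one\{S_e<T_e\}}{\rho_\ell(T_e)},\qquad\eta_e=\phi_e-\one_{G_e}.$$
Note that $\PP(G_e^c)\le M\tau/p\le1/p$.

\begin{lemma}\label{weights}
Let $e$ and $e'$ be distinct admissible intervals.
\begin{enumerate}
\item For any bounded function $f$, we have $\EE[f(Y)\eta_e]=\EE[(f(Y^e)-f(Y))\one_{G_e}]$.
\item $\EE[\eta_e^2]\le15(1+\log p)/(\tau\mu_e)$.
\item $\EE[\eta_e\eta_{e'}]=0$ if $e$ and $e'$ are disjoint, and $|\EE[\eta_e\eta_{e'}]|\le18$ otherwise.
\end{enumerate}
\end{lemma}

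\begin{proof}
Write $e=[a,b]$ and $e'=[a',b']$. Since $S_e$ depends only on the clans in $e$, and $T_e$ only on earlier clans,
\begin{equation}\label{cond}
\EE[\phi_e\mid\omega_j,\ j\notin e]=\one_{G_e}.
\end{equation}

Suppose $S_e<T_e$. Before time $S_e$ no deletion enters the clans of $e$ from the left, because $a-1$ survives, and none leaves them on the right, because $b$ survives. So the processes started from $A$ and from $A\setminus e$ agree outside these clans until $S_e$, and agree completely afterwards. In particular $Y=Y^e$. As $Y^e$ does not depend on the clans in $e$, (\ref{cond}) gives $\EE[f(Y)\phi_e]=\EE[f(Y^e)\one_{G_e}]$, which is Part (1).

The letter $a-1$ has an exponential lifetime with rate $M$. By (\ref{cond}) and Lemma~\ref{excise},
$$\EE[\eta_e^2]\le\EE[\phi_e^2]=\EE\Big[\frac{\one_{G_e}}{\rho_{\ell}(T_e)}\Big]\le\frac{15}{\mu_e}\Big(\frac1\tau+\int_{\tau/p}^\tau\frac{M\,dt}t\Big).$$
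Part (2) follows because $M\le1/\tau$.

For Part (3), suppose first that $b<a'$. Then $\eta_e$ does not depend on the clans in $e'$, so $\EE[\eta_e\eta_{e'}]=0$ by (\ref{cond}) applied to $e'$. If the intervals overlap, then $|\EE[\eta_e\eta_{e'}]|\le\EE[\phi_e\phi_{e'}]+3$, and it remains to show that $\EE[\phi_e\phi_{e'}]\le15$. Consider an outcome with $S_e<T_e$ and $S_{e'}<T_{e'}$. Up to exchanging $e$ and $e'$, there are two cases.

Suppose $a\le a'\le b\le b'$. The letter $a'$ is deleted exactly at $S_{e'}$, and it lies in $e$, so $S_{e'}\le S_e$. The letter $b$ is deleted exactly at $S_e$, and it lies in $e'$, so $S_e\le S_{e'}$. One deletion therefore runs both from $a$ to $b$ and from $a'$ to $b'$, which is impossible as $e\neq e'$. So $\phi_e\phi_{e'}=0$.

Suppose instead that $a<a'\le b'<b$. Then $S_{e'}<S_e$. Define $\tilde S$ in the same way as $S_e$, but using only the clans in $e\setminus e'$, and keeping $\ell=|e|$ in (iii). The argument for (\ref{rho}) shows that $\PP(\tilde S<t)\le t\mu_\ell$. By the second paragraph of this proof, applied to $e'$, our outcome has $\tilde S=S_e$. Hence
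$$\phi_e\phi_{e'}\le\phi_{e'}\,\frac{\one\{\tilde S<T_e\}}{\rho_\ell(T_e)} .$$
The fraction does not depend on the clans in $e'$, and $\tilde S$ is independent of $T_e$. By (\ref{cond}) and Lemma~\ref{excise}, $\EE[\phi_e\phi_{e'}]\le\EE[T_e\mu_\ell/\rho_\ell(T_e)]\le15$.
\end{proof}

The next lemma is the main step. It says that two sister lineages barely reveal whether their earliest deletions were shared. Fix $n$ and $\theta\in[0,1]$, and take independent Poisson families $D$, $D_1$, $D_2$ of intensities $\theta x$, $(1-\theta)x$, $(1-\theta)x$. For $i=1,2$, obtain $A_i$ by removing $D$ and $D_i$ from $[1,n]$, and let $Y_i$ be the output from $A_i$, using independent clocks for the two lineages. Let $P_\theta$ be the law of $(Y_1,Y_2)$.

\begin{lemma}\label{unzip}
If $LM\le\Lambda$, then
$$\TV(P_0,P_1)\le C\Lambda^2\Big(\frac{\sqrt{nN}}p+\frac{nN}{p^2}+\frac1p\Big).$$
\end{lemma}

\begin{proof}
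Let $f$ take values in $[0,1]$. If $X$ is Poisson with mean $\lambda$ and $g$ is bounded, then $\frac d{d\lambda}\EE g(X)=\EE[g(X+1)-g(X)]$. Applying this to the multiplicities of the intervals in the three families, whose means are summable, gives
\begin{equation}\label{russo}
\frac d{d\theta}\,\EE f(Y_1,Y_2)=\sum_ex\mu_e\,\EE[\Delta_e],
\end{equation}
where
$$\Delta_e=f(Y_1^e,Y_2^e)-f(Y_1^e,Y_2)-f(Y_1,Y_2^e)+f(Y_1,Y_2)$$
(see \cite[Chapter 19]{lp} for formulae of this kind). We bound the right side of (\ref{russo}) uniformly in $\theta$, using (\ref{small}) and $|\Delta_e|\le2$.

First we discard two kinds of interval. Those with $p\mu_e<M$ have total weight $\sum x\mu_e\le xnMN/p\le\Lambda nN/p^2$. Among the rest we discard any $e=[a,b]$ that is not admissible for both $A_1$ and $A_2$. Intervals with $a=1$ or $b>n$ have total weight at most $2xM$. Any other interval, of length $\ell$ say, is inadmissible only if $[a-1,b]$ meets a member of one of the three families, which has probability at most $2x\sum_j(\ell+j)\mu_j$. So the expected weight of the inadmissible intervals is at most
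$$2xM+4nx^2Mm\le\frac{2\Lambda}p+\frac{4\Lambda^2nN}{p^2}.$$

Now condition on $A_1$ and $A_2$, and let $\mathcal E$ be the set of remaining intervals. Then $|\mathcal E|\le nN$. Let $\eta_{i,e}$ and $G_{i,e}$ refer to lineage $i$. Applying Lemma~\ref{weights}(1) in each lineage, we obtain
$$\EE[f(Y_1,Y_2)\,\eta_{1,e}\eta_{2,e}]=\EE[\Delta_e\one_{G_{1,e}}\one_{G_{2,e}}],$$
which differs from $\EE[\Delta_e]$ by at most $4/p$. These errors contribute at most $4xnm/p\le4\Lambda nN/p^2$ to (\ref{russo}).

What is left is $\EE[f(Y_1,Y_2)\Xi]$, where $\Xi=\sum_{e\in\mathcal E}x\mu_e\eta_{1,e}\eta_{2,e}$, and this is at most $(\EE\,\Xi^2)^{1/2}$ in absolute value. The two lineages are conditionally independent, so Lemma~\ref{weights}(2) and (3) give
\begin{align*}
\EE\,\Xi^2&=x^2\sum_{e,e'\in\mathcal E}\mu_e\mu_{e'}\,\EE[\eta_{1,e}\eta_{1,e'}]\,\EE[\eta_{2,e}\eta_{2,e'}]\\
&\le nN\Big(\frac{15(1+\log p)x}\tau\Big)^2+18^2x^2n\sum_{\ell,j}(\ell+j)\mu_\ell\mu_j .
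\end{align*}
Here $x/\tau=\max\{1/p,12xM\}\le12\Lambda/p$ and $1+\log p\le2\Lambda$, while the last sum equals $2Mm$. Thus $\EE\,\Xi^2\le C\Lambda^4nN/p^2$. Integrating (\ref{russo}) over $\theta$ completes the proof.
\end{proof}

When the terminal edges are very long, essentially all that remains is the lengths of the four sequences. For these we use the familiar monotonicity of entropy increments (compare \cite{kv}); the facts from information theory that we need are in \cite{ct}.

\begin{lemma}\label{entropy}
Consider a stationary, reversible Markov process on a countable set, whose stationary distribution has entropy $H_0<\infty$. The distributions of the four leaf states on any two of our trees are within total variation distance $\sqrt{2H_0/p}$.
\end{lemma}

\begin{proof}
Let $X(t)$ denote the process, let $\delta=x/2$, and put $g(t)=H(X(t)\mid X(0))$. By the Markov property and stationarity,
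$$g(t+\delta)-g(t)=I\big(X(t+\delta);X(\delta)\mid X(0)\big),$$
and this is non-increasing in $t$ by the data processing inequality. The increments at $t=0,\delta,\dots,\lfloor2p\rfloor\delta$ sum to at most $H_0$, so $g(L+\delta)-g(L)\le H_0/(2p)$.

Root $12|34$ at the midpoint $o$ of the edge $uv$, and compare it with the star tree whose four edges have length $L+\delta$. Conditional on the root state, the Kullback--Leibler divergence of the former from the latter has mean $I(X_1;X_2\mid X_o)+I(X_3;X_4\mid X_o)$. Each term is at most $I(X_1;X_u\mid X_o)=g(L+\delta)-g(L)$. By Pinsker's inequality, the tree is within total variation distance $\sqrt{H_0/(2p)}$ of the star. The same holds for the other two trees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $J$ be the left side of (\ref{main}); we may assume that $J\le1$. A method of the stated accuracy forces the laws of the true alignment on two different trees to be at total variation distance at least $1-2\epsilon$. So (\ref{main}) follows if we show that this distance is at most $C\Lambda^2\sqrt J$.

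Suppose $LM>\Lambda$. The probability that some letter at $u$ or $v$ survives along a terminal edge is at most $4ke^{-LM}\le4/p^2$. If none does, every column has a single letter, and the states are independent and uniform. The distance is thus at most $8/p^2$ plus the distance between the laws of the four lengths. The length is itself a reversible Markov process, and its stationary entropy is at most $1+\log(k+1)\le C\Lambda$. Lemma~\ref{entropy} gives the required bound.

Now suppose $LM\le\Lambda$, and consider the skeletons. By Lemma~\ref{interior} and (\ref{small}), we change the law of the skeleton by at most $C\Lambda^2J$ if we start the terminal edges at $u$ from $A_u$ and those at $v$ from $A_v$. The skeleton is then a function of the four outputs. Given $n$, the two cherries are independent, and each has law $P_1$. Replace $P_1$ by $P_0$ in both. By Lemma~\ref{unzip} and $\EE\sqrt n\le\sqrt k$, this changes the law by at most $C\Lambda^2\sqrt J$. The four outputs are now independent and identically distributed given $n$, so their law does not depend on the tree. Hence the skeletons on two different trees are within distance $C\Lambda^2\sqrt J$.

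It remains to restore the states. For a given skeleton, a column with one letter has the same law on both trees. For any other column, (\ref{site}) and (\ref{small}) give $d_H^2\le2\Lambda N/p^2$. Each such column passes through $u$ or $v$, so their expected number is at most $2k$. By subadditivity and Jensen's inequality, the states add at most $(4\Lambda kN/p^2)^{1/2}\le2\Lambda\sqrt J$ to the distance. This proves (\ref{main}).

For the last assertion, observe that
$$N\le1+\sqrt p+\frac pM\sum_{\ell>\sqrt p}\mu_\ell\le1+2\sqrt p .$$
If $k\le p^{3/2}$ then $\log(kp)\le3\log p$, and the term $1/p$ in (\ref{main}) is at most half of the right side once $p$ exceeds a value depending only on $\epsilon$. This gives the stated bound for such $p$. For smaller $p$ it follows from $k\ge1$, after decreasing $c_\epsilon$.
\end{proof}

\section{Upper bounds: reconstruction from unaligned sequences}

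We now show that, for both of our families of rates, Theorem~\ref{lower} is sharp up to logarithmic factors, and that this remains so when the alignment is withheld. Recall the function $\beta$ from (\ref{beta}).

\begin{theorem}\label{power}
Fix $\alpha>1$, $s\ge0$ and $\epsilon\in(0,\frac12)$, and let the deletion rates follow the power law with exponent $\alpha$ (cut off at $k$ if $\alpha\le2$). There is a constant $C_0$ such that, for all large $p$,
$$p^{\beta(\alpha)}(\log p)^{-C_0}\le k^{\rm al}_\epsilon(p)\le k_\epsilon(p)\le p^{\beta(\alpha)}(\log p)^{C_0}.$$
\end{theorem}

\begin{theorem}\label{short}
Fix $s>0$, $\epsilon\in(0,\frac12)$ and non-increasing deletion rates that decay at least exponentially. There is a constant $c'>0$ such that, for all large $p$,
$$c'p^2(\log p)^{-5}\le k^{\rm al}_\epsilon(p)\le k_\epsilon(p)\le p^2(\log p)^8 .$$
\end{theorem}

In this section, constants may depend on the quantities fixed in these statements. In each case we search the sequences for a configuration of words, called a {\em witness} for a split, and return a split that has one. We choose $x$ so that, with probability tending to $1$, the true split has a witness and the other two do not.

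Let $h=\lceil9\log_2k\rceil$ and $w=3h$. An {\em occurrence} of a word is always a block of consecutive letters. The first lemma lets us pass from words to homology.

\begin{lemma}\label{match}
With probability $1-O(1/k)$ the following holds. Whenever a word of length $w$ occurs in two different leaf sequences, fewer than $h$ of the $w$ pairs of corresponding letters in the two occurrences are non-homologous.
\end{lemma}

\begin{proof}
Condition on the skeleton, and take two blocks of length $w$ with at least $h$ non-homologous pairs. Regard these pairs as the edges of a graph on the columns. Every column has degree at most $2$, so we can choose at least $h/3$ disjoint edges. The two letters of each chosen edge agree with probability $\frac12$, independently. The blocks therefore spell the same word with probability at most $2^{-h/3}\le k^{-3}$. The expected number of pairs of blocks is $O(k^2)$.
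\end{proof}

To count false witnesses we follow the {\em gap} between two letters, that is, the number $d$ of letters strictly between them. While both survive, the gap increases by $\ell$ at rate $(d+1)\gamma^\ell\mu_\ell$ and, for $\ell\le d$, decreases by $\ell$ at rate $(d-\ell+1)\mu_\ell$. The rate at which one of the two letters is lost also depends only on $d$. Let $R_t(d,d')$ be the probability that both survive for time $t$ and that the gap changes from $d$ to $d'$. Detailed balance gives
\begin{equation}\label{rev}
\gamma^dR_t(d,d')=\gamma^{d'}R_t(d',d).
\end{equation}

\begin{lemma}\label{pairs}
Let $F\ge0$. Sum $F(d_u)F(d_v)$ over all pairs of letters that are present at both $u$ and $v$, where $d_u$ and $d_v$ are the gaps at these vertices. The expected value of the sum is at most $k\sum_d\gamma^dF(d)^2$.
\end{lemma}

\begin{proof}
The expected number of pairs with gap $d$ at $u$ is $k\gamma^{d+1}$. So the expected sum is at most $k\sum_{d,d'}\gamma^dR_x(d,d')F(d)F(d')$. Now use $F(d)F(d')\le\frac12(F(d)^2+F(d')^2)$ and (\ref{rev}).
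\end{proof}

\begin{lemma}\label{close}
For the power law with exponent $\alpha$, if $t\le1/M$ and $d>2w$ then
$$R_t(d,[0,2w])\le C\,t\,w^{\alpha+2}d^{-\alpha}.$$
\end{lemma}

\begin{proof}
Let $\psi(d)=(1+d)^{-\alpha}$, and give $\psi$ the value $0$ once one of the letters is lost. Only a decrease of the gap can increase $\psi$, so the generator applied to $\psi$ is at most
$$\sum_{\ell\le d}(d-\ell+1)\mu_\ell\,\big(\psi(d-\ell)-\psi(d)\big).$$
For $\ell\le d/2$ we have $\psi(d-\ell)-\psi(d)\le C\ell\psi(d)/(1+d)$, and these terms sum to at most $CM\psi(d)$. For $\ell>d/2$ put $j=d-\ell+1\le\ell$. If $\mu_\ell>0$ then $\mu_j=j^{-\alpha}$ and $\mu_\ell\le2^\alpha\psi(d)$, so the term is at most $2^\alpha\psi(d)\,j\mu_j$. These terms also sum to at most $CM\psi(d)$. Hence the expected value of $\psi$ at any time $t'\le1/M$ is at most $e^{CMt'}\psi(d)\le C\psi(d)$.

From a gap $d'>2w$, the rate of jumping into $[0,2w]$ is
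$$\sum_{j=0}^{2w}(j+1)\mu_{d'-j}\le(2w+1)^2(d'-2w)^{-\alpha}\le Cw^{\alpha+2}\psi(d').$$
Integrating the expectation of this rate over $[0,t]$ gives the result.
\end{proof}

We say that a block of letters is {\em touched} if one of its letters is substituted or deleted, or if there is an insertion inside it. A block of $r$ letters is touched at rate at most $r(s+2m)+M\le CrM$.

\begin{proof}[Proof of Theorem~\ref{power}]
Write $\beta=\beta(\alpha)$. For the lower bound we may assume that $k\le p^\beta$, and then (\ref{main}) requires $kN/p^2\ge c/\log^4p$ for large $p$. For the power law, $N\le C\min\{p/M,(p/M)^{1/\alpha}\}$. If $\alpha\ge2$ we use $M\ge1$ to get $kN/p^2\le Ck/p^{2-1/\alpha}$. If $\alpha<2$ we use $M\ge\frac12k^{2-\alpha}$ to get
$$\frac{kN}{p^2}\le C\min\Big\{\frac{k^{\alpha-1}}p,\ \frac{k^{2-2/\alpha}}{p^{2-1/\alpha}}\Big\}.$$
In each case the lower bound follows.

For the upper bound, take
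$$k=p^\beta(\log p)^{\beta(3\alpha+2)},\qquad L=\frac1{Mw^2},\qquad B=\Big\lceil w^3\max\{1,k/M^2\}^{1/(2\alpha-1)}\Big\rceil,$$
and let $B'=\lfloor B/(3w)\rfloor$. Then $w$ is of order $\log p$, and $B'>2w$ for large $p$. Substituting the order of $M$ in each of the ranges in (\ref{beta}) shows that $B$ is at most $p^{1/2}$ times a power of $\log p$, and that
\begin{equation}\label{calc}
\frac kM\max\{1,k/M^2\}^{-(\alpha-1)/(2\alpha-1)}\ge\frac{c\,k^{1/\beta}}{\log k}.
\end{equation}

A {\em witness} for the split $ij|i'j'$ (with the leaves in any order that gives this split) is an occurrence of a word $UZV$ in sequence $i$, where $U$ and $V$ have length $w$, such that:
\begin{itemize}
\item $UV$ occurs in both sequence $i'$ and sequence $j'$;
\item $Z$ contains $B'$ disjoint blocks of length $w$, each of which spells a word that occurs in sequence $j$.
\end{itemize}

{\em False splits have no witness.} Suppose that $ij|i'j'$ is false and has a witness, and that the conclusion of Lemma~\ref{match} holds. Some letter $a$ of $U$ is then homologous to the corresponding letters in the occurrences of $UV$ in $i'$ and $j'$. The same is true of some letter $b$ of $V$. Since the split is false, the path from $i'$ to $j'$ contains the interior edge, so $a$ and $b$ are present at both $u$ and $v$. Likewise, each of the $B'$ blocks contains a letter with a homologue in $j$, and these letters are also present at both $u$ and $v$.

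So the gap between $a$ and $b$ is at least $B'$ at each of $u$ and $v$, and falls to at most $2w$ along one specified terminal edge at each of them. Apply Lemma~\ref{pairs} with $F(d)=\one\{d\ge B'\}R_L(d,[0,2w])$. By Lemma~\ref{close}, the expected number of such pairs is at most
$$CkL^2w^{2\alpha+4}(B')^{1-2\alpha}\le C\,\frac k{M^2}\,w^{4\alpha-1}B^{1-2\alpha}\le Cw^{2-2\alpha},$$
which tends to $0$. There are only finitely many orders of the leaves to consider.

{\em The true split has a witness.} Let $i,j$ be the leaves adjacent to $u$. With probability $1-O(1/w)$ the sequence at $u$ has length $n\ge k/w$; condition on such a sequence. Consider the deletion clocks with lengths in $[B,2B]$ that belong to the letters in positions $w+1,\dots,n-2B-w$. Let $K$ be the number of times they ring on the interior edge, whether or not their letters are still present. Then $K$ is Poisson, and by (\ref{calc}),
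$$\EE K\ge c\,\frac kw\,xB^{1-\alpha}\ge c\,\frac{k^{1/\beta}}{p\,w^{3\alpha+1}}\ge c\log p .$$

A ring marks out a block $UZV$ at $u$, where $Z$ is the segment to be deleted and $U$ and $V$ have length $w$. Fix $\lfloor B/w\rfloor$ disjoint blocks of length $w$ in $Z$. The ring produces a witness unless one of the following happens.
\begin{itemize}
\item Another event on the interior edge touches $UZV$ before the ring, or $UV$ after it.
\item $U$ or $V$ is touched on the edge to $i$, or $UV$ is touched on the edge to $i'$ or $j'$.
\item More than half of the blocks fixed in $Z$ are touched on the edge to $i$ or $j$.
\end{itemize}
Given a ring at a specified clock and time, all other rings retain their original law (this is the Mecke equation \cite[Chapter 4]{lp}). The three events then have probabilities $O(xMB)$, $O(LMw)$ and, by Markov's inequality, $O(LMw)$. All of these tend to $0$. So the expected number of rings that fail is $o(\EE K)$. With probability tending to $1$, we have $K>\frac12\EE K$ and fewer than $\frac12\EE K$ rings fail. A witness then exists.
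\end{proof}

\begin{proof}[Proof of Theorem~\ref{short}]
Here $N=O(\log p)$, and the lower bound follows from (\ref{main}).

For the upper bound take $k=p^2(\log p)^8$ and $L=1/(pw^6)$. A {\em witness} for $ij|i'j'$ is now a pair of words $U,V$ of length $w$ such that $U0V$ occurs in sequences $i$ and $j$, and $U1V$ occurs in sequences $i'$ and $j'$.

A substitution on the interior edge gives a witness for the true split, provided that the block of $2w+1$ letters centred on it is not otherwise touched anywhere in the tree. This proviso fails with probability $O(Lw)=o(1)$. If the sequence at $u$ has length at least $k/w$, the expected number of rings of the relevant substitution clocks is at least $cxk/w\ge c\log p$. As in the previous proof, the true split has a witness with probability tending to $1$.

Suppose that a false split has a witness, and that the conclusion of Lemma~\ref{match} holds. Since $w=3h$, some letter $a$ of $U$ is homologous in all four occurrences, and so is some letter $b$ of $V$. Their gap is at most $2w$ at every leaf. In each cherry of the true tree, the word between $a$ and $b$ differs at the two leaves. Hence the block from $a$ to $b$ is touched on at least one edge of each cherry.

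Let $F(d)$ be the probability that a pair with gap $d$ at the top of a cherry survives to both leaves with gap at most $2w$, and that its block is touched on at least one of the two edges. If $d\le2w$ then $F(d)\le CLw$. If $d>2w$ then $F(d)\le R_L(d,[0,2w])\le CLw$, because jumps into $[0,2w]$ from outside occur at rate at most $(2w+1)m$. Furthermore, by (\ref{rev}),
$$\sum_{d>2w}\gamma^dR_L(d,[0,2w])=\sum_{d'\le2w}\gamma^{d'}R_L(d',(2w,\infty))\le CLw^2 .$$
Thus $\sum_d\gamma^dF(d)^2\le CL^2w^3$. By Lemma~\ref{pairs}, the expected number of pairs $a,b$ as above is at most $CkL^2w^3=O(1/\log p)$.
\end{proof}

\subsection{Remarks}
\begin{itemize}
\item The exponent $\beta(\alpha)$ is smaller than $2$ exactly when $\alpha>3/2$. Heavier tails provide more kinds of deletion, which makes imitation harder, but they also shorten the life of a letter. Below $\alpha=2$ the second effect prevails. For $\alpha<3/2$, the sequences must be longer than they would need to be with no indels at all.

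\item Estimates of $\alpha$ near $1.7$ have been reported \cite{bcg,car}, and $\beta(1.7)=12/7$. This figure assumes that the power law extends to lengths comparable with the whole sequence. With a fixed maximum indel length, Theorem~\ref{short} applies instead.

\item Theorem~\ref{lower} also holds for DNA under the Jukes--Cantor and Kimura models, with $s$ the total substitution rate. A site pattern under these models is a function of three independent two-state patterns, so (\ref{site}) holds with an extra factor of $3$. The rest of the proof does not depend on the alphabet.

\item We have not tried to optimise the powers of $\log p$. For deletion rates outside our two families, we do not claim that (\ref{main}) is attained.
\end{itemize}

\section{Concluding remarks}

In the models studied here, heavy-tailed indels can resolve a deep divergence from polynomially shorter sequences than two-state substitutions can, but they never match homoplasy-free characters. On a four-taxon tree, the fact that an insertion is unlikely to be repeated is of little help, since the data do not distinguish an insertion in one cherry from two deletions in the other. What matters is how unlikely it is for two deletions to share both ends. A deletion that is specific in this sense must be long, and long deletions destroy the letters that carry the signal. The balance between these two effects produces the exponent $3/2$.

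Our results assume equal terminal branch lengths, reversibility, and rates that are constant along the sequence. Indel hotspots should make parallel deletions more common, while an excess of insertions should make them less so. It would be interesting to know how the exponents change in such models, and whether the true alignment can then be worth a power of $p$.

\end{document}
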